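# Oracle Power for Semiparametric Goodness-of-Fit Tests under a Donsker Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing allows the score in one direction to be tested as though the null regression function were known. We ask whether the same is true of arbitrary tests. Our benchmark is an oracle that observes the covariates together with random signs, whose conditional mean is that of the normalised score at the true risk minimiser. We assume regularity and moment conditions on the score, a uniformly consistent fit of the null model, and a Donsker-type entropy bound on the possible risk minimisers. For uniformly small departures from the model, we show that the whole power function of any test based on $n$ oracle observations can be reproduced, uniformly up to $o(1)$, from $(1+\delta)\kappa n$ actual observations. Here $\delta>0$ is arbitrary, and $\kappa$ is an explicit constant that cannot in general be improved and equals one for squared error loss. Neither the covariate distribution nor the departure need be smooth. A converse holds when the model contains a least favourable family, and a version for departures of fixed size transfers separation rates. With covariate densities bounded below, the results cover generalised additive models of smoothness above $1/2$ and additive quantile models of smoothness above $1$. For additive mean models they fail below $1/2$. The tests are obtained by duality, and we give no algorithm for computing them.

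## 1 Introduction

A model that passes a goodness-of-fit test deserves confidence only to the extent that the test could have found fault with it. It is therefore important to know how much power is available. For a semiparametric model, there is reason to fear that much of it is lost. The null hypothesis contains an unknown function, and the error in estimating that function may be larger than the departure one hopes to detect.

Dhawan, Guo and Shah (2026) study this problem in the following setting. We observe independent copies of $D\sim P$, with covariates $X=X(D)\in\mathcal X$. A loss $\ell(\eta,D)$, convex in $\eta$, and a vector space $\mathcal F$ of functions on $\mathcal X$ are given. Let $f_P^*$ minimise $\mathbb E_P\,\ell(f(X),D)$ over $\mathcal F$, let $\ell'$ be a subgradient in $\eta$, and put
$$s_P(x):=\mathbb E_P\{\ell'(f_P^*(X),D)\mid X=x\}.$$
The first-order condition for $f_P^*$ is
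$$\mathbb E_P\{s_P(X)f(X)\}=0\qquad\text{for all bounded }f\in\mathcal F.\tag{1}$$
The model is correct when $s_P=0$, and $\tau_P:=\mathbb E_P\,s_P(X)^2$ measures the departure from it.

Their debiased score test learns a direction on one part of the data, orthogonalises it against $\mathcal F$, and tests the score in that direction on the remainder. They prove validity under product rate conditions, and power whenever the learned direction is sufficiently correlated with $s_P$. This leaves open what the best possible power is, and how much of it is lost through not knowing $f_P^*$.

Orthogonalisation works because the statistic is linear in the scores. Optimal tests against large classes of alternatives are usually not linear: they involve quadratic forms of growing dimension, maxima, eigenvalues or mixture likelihood ratios. The effect of estimating $f_P^*$ is ordinarily analysed afresh for each such statistic.

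In this paper we treat all tests at once. We compare the data with a *sign experiment*, in which one observes $X$ and a variable $B\in\{-1,1\}$ with $\mathbb E(B\mid X)=s_P(X)$. That experiment involves no null function to be fitted and no unknown error distribution. Suppose that the score is regular and normalised, that $f_P^*$ can be estimated consistently in the supremum norm, and that an entropy integral for the possible values of $f_P^*$ is small. We prove the following.

1. If the departures are uniformly small, every power function available from $n$ signs is available, up to $o(1)$, from $(1+\delta)\kappa n$ observations. The constant is $\kappa=(k+K)^2/(4kK)$, where $k$ and $K$ bound the curvature of the risk. For squared error loss, $\kappa=1$.
2. If the model also contains a least favourable family, the reverse comparison of maximin powers holds with factor $1+\delta$. When $\kappa=1$, the sign experiment therefore gives the power envelope against every class of small alternatives described by the covariate law and $s_P$.
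3. For departures of fixed size, a constant multiple of the sample size suffices to match the oracle's error probabilities up to a factor of two and an $o(1)$ term.

We also show that $\kappa$ cannot be lowered and that the entropy condition cannot be dropped.

After reviewing related work, we describe the sign experiment and the idea of the proof in Section 2. Section 3 gives the assumptions, results and examples, and Section 4 discusses limitations. All proofs are in the appendix.

### 1.1 Related work

Tests that search residuals for remaining signal are developed by Janková et al. (2020), Lundborg et al. (2024) and Dhawan et al. (2026). Lundborg et al. obtain a minimax rate for conditional mean independence under smoothness conditions. Other optimality results concern smooth alternatives to parametric models (Horowitz and Spokoiny, 2001) or to additivity in white noise (Abramovich et al., 2009). Each treats a particular class of alternatives.

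The semiparametric theory of testing (Choi et al., 1996; Bickel et al., 2006) describes power along contiguous paths. Entropy conditions like ours are the classical means of controlling a nuisance estimate in finitely many estimating equations (Andrews, 1994; Chen et al., 2003). Our result is that such a condition controls all tests, uniformly over alternatives of unrestricted complexity.

Le Cam equivalence also compares all procedures at once. For regression on $[0,1]^d$, it is established for smoothness above $d/2$ (Brown and Low, 1996; Reiß, 2008), and Jirak et al. (2026) treat the additive model itself. We compare only tests and allow slightly more data, which lets us leave the departure unrestricted. For specified noise distributions, related universality results are given by Deshpande et al. (2017) and Kunisky (2024).

Several ideas in the proof are borrowed. Comparison of experiments through testing problems is treated by Torgersen (1991). Exchanging observations one at a time underlies the tensorisation of the less-noisy order (Polyanskiy and Wu, 2017). The use of a random number of extra observations to stabilise a posterior appears in Montanari (2008) and Raghavendra and Tan (2012). Decoupling by mutual information is due to Russo and Zou (2016), and was combined with chaining by Asadi et al. (2018). What we add is the use of these tools, together with the orthogonalisation of Dhawan et al. (2026), to eliminate an infinite-dimensional nuisance parameter.

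## 2 The sign experiment

### 2.1 The benchmark

Suppose that $|s_P|\le1$. One observation from the sign experiment is $O=(X,B)$, where $X$ has its distribution $P_X$ under $P$ and
$$\mathbb P_P(B=\pm1\mid X)=\{1\pm s_P(X)\}/2.$$
The law $P_X$ remains unknown. For median regression with a continuous response, $B$ is the sign of $f_P^*(X)-Y$, so the oracle sees exactly the true scores.

Under the null hypothesis the signs are fair coins given the covariates. Any statistic can therefore be calibrated exactly by redrawing them. In particular, the benchmark includes hunt-and-test procedures that use any learner and are aggregated over any number of splits.

We use signs because raw residuals can reveal $s_P$ through features other than their mean. With Gaussian errors of known variance, for instance, $\tau_P$ appears in the residual variance. A test that must be valid for unknown error distributions cannot use this.

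### 2.2 Hunting and debiasing under a prior

We outline the proof informally. Write
$$\phi_P(\eta,x):=\mathbb E_P\{\ell'(\eta,D)\mid X=x\},\qquad w_P(x):=\partial_\eta\phi_P(f_P^*(x),x).$$
By duality, it is enough to compare the two experiments at guessing a label $H\in\{-1,1\}$ that has an arbitrary joint prior with $P$. Given the current posterior, the value of one further sign is governed by the squared norm of
$$h(x)=\mathbb E\{(H-\mathbb EH)s_P(X)\mid X=x\}.$$
This is the direction that a Bayesian would hunt.

By (1), $h$ is orthogonal to $\mathcal F$ under the predictive distribution. If $\bar w$ is the predictive mean of $w_P$, then $h/\bar w$ satisfies the weighted orthogonality condition of the debiased score test. One further actual observation, scored in this direction, should thus be worth a fraction $1/\kappa$ of a sign.

The difficulty is that, under the posterior, $f_P^*$ may be dependent on the covariate law and the error distribution. The resulting bias need not be small at any given step. It can be large, however, only if the next observation is informative about $f_P^*$. The total information about any discretisation of $f_P^*$ is at most its entropy. Chaining then bounds the accumulated bias by an entropy integral, whatever the complexity of the alternatives.

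## 3 Theory

Let $\mathcal P$ be a family of distributions of $D$ dominated by a $\sigma$-finite measure. The family, the loss and $\mathcal F$ may depend on $n$. Tests may be randomised.

### 3.1 Regularity conditions

**Assumption 1 (Score).** There are constants $C,C_0\ge1$ and $\gamma\in[0,1]$, and numbers $1/C\le k_n\le K_n\le C$, such that the following hold for all $P\in\mathcal P$, $x\in\mathcal X$ and $\eta,\zeta\in[-C_0-1,C_0+1]$.

(a) The function $f_P^*\in\mathcal F$ satisfies (1), and $\|f_P^*\|_\infty\le C_0$.

(b) $\mathbb E_P[\{\ell'(\eta,D)-\ell'(\zeta,D)\}^2\mid X=x]\le C|\eta-\zeta|^{1+\gamma}$ and $\mathbb E_P\{|\ell'(\eta,D)|^3\mid X=x\}\le C$.

(c) On this interval, $\phi_P(\cdot,x)$ has a derivative that is bounded by $C$ and $C$-Lipschitz. Moreover, $k_n\le w_P(x)\le K_n$.

(d) $\mathbb E_P\{\ell'(f_P^*(X),D)^2\mid X=x\}\le1+o(1)$, uniformly in $P$ and $x$.

These conditions are close to those of Dhawan et al. (2026). Smooth links have $\gamma=1$ and the check loss has $\gamma=0$. Part (d) fixes the scale of the loss. Put
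$$b_n:=\sup_{P\in\mathcal P}\|s_P\|_\infty,\qquad \kappa_n:=\frac{(k_n+K_n)^2}{4k_nK_n}.$$
Given (a)–(c), multiplying the loss by a small constant ensures both (d) and $b_n\le1/2$, and leaves $\kappa_n$ unchanged.

Let $\mathcal N_n(u)$ be the size of a smallest $u$-net of $\mathcal F_n:=\{f_P^*:P\in\mathcal P\}$ in the supremum norm, with centres in $\mathcal F_n$.

**Assumption 2 (Null model).** There are $r_n>0$ and an estimator $\hat f$, computed from $o(n)$ observations, such that
$$\sup_{P\in\mathcal P}\mathbb P_P(\|\hat f-f_P^*\|_\infty>r_n)\to0$$
and
$$J_n:=\int_0^{r_n}u^{(\gamma-1)/2}\sqrt{1+\log\mathcal N_n(u)}\,du\to0.$$

For $\gamma=1$, this is Dudley's integral. If $\mathcal F_n$ lies in a fixed class for which the integral is finite, any uniformly consistent $\hat f$ will do. Nothing is assumed about a debiasing regression or about estimating $w_P$. The assumption does concern $f_P^*$ under alternatives as well as under the null.

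### 3.2 Main results

**Theorem 1 (Oracle power).** *Suppose Assumptions 1 and 2 hold, and fix $\delta>0$.*

*(a) Suppose $b_n\to0$ and $N\ge(1+\delta)\kappa_nn$. For every test $\psi^\circ$ based on $O_1,\dots,O_n$, there is a test $\psi$ based on $D_1,\dots,D_N$ such that*
$$\sup_{P\in\mathcal P}|\mathbb E_P\psi-\mathbb E_P\psi^\circ|=o(1).$$
*The bound does not depend on $\psi^\circ$.*

*(b) Suppose $b_n\le b<1$ and $N\ge(1+\delta)\frac{1+b}{1-b}\kappa_nn$. Let $\mathcal P_0$ and $\mathcal P_1$ be disjoint subsets of $\mathcal P$. If a test of $\mathcal P_0$ against $\mathcal P_1$ based on $O_1,\dots,O_n$ has all error probabilities at most $\alpha_n$, then some test based on $D_1,\dots,D_N$ has all error probabilities at most $2\alpha_n+o(1)$.*

Part (a) transfers size and power together. An oracle test that adapts to several classes of alternatives has a single counterpart that does the same. The result applies equally to tests of hypotheses about the effect size, such as $\tau_P\le t$. The distributions in $\mathcal P$ may be far apart, since they need not share a covariate law, an error distribution or a null function.

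A converse requires that the model contain sufficiently hard distributions.

**Assumption 3 (Least favourable family).** There are a conditional law $\Gamma_n(\cdot\mid x)$ for $D$ given $X=x$ and a statistic $S_n(D)$ with the following properties. Under $\Gamma_n(\cdot\mid x)$, the statistic $S_n$ has mean zero and variance at most $1+o(1)$, uniformly in $x$. Also, $b_n\|S_n\|_\infty\to0$. For each $P\in\mathcal P$, the law $\tilde P$ with covariate distribution $P_X$ and conditional density $1+s_P(X)S_n(D)$ relative to $\Gamma_n$ belongs to $\mathcal P$, and $s_{\tilde P}=s_P$.

Let $\mathcal A_n$ be any set of pairs consisting of a covariate law and a nonzero departure. Consider testing
$$\mathcal P_0=\{P\in\mathcal P:s_P=0\}\quad\text{against}\quad\mathcal P_1=\{P\in\mathcal P:(P_X,s_P)\in\mathcal A_n\}.$$
Fix $\alpha\in(0,1)$. Write $\pi_m$ for the supremum of $\inf_{P\in\mathcal P_1}\mathbb E_P\psi$ over tests based on $m$ observations that have level $\alpha$ on $\mathcal P_0$. Write $\pi_m^\circ$ for the same quantity in the sign experiment.

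**Theorem 2 (Power envelope).** *Suppose Assumptions 1–3 hold and $b_n\to0$. For each $\delta>0$,*
$$\pi_{\lceil(1+\delta)\kappa_nn\rceil}\ge\pi_n^\circ-o(1)\qquad\text{and}\qquad\pi_n\le\pi^\circ_{\lceil(1+\delta)n\rceil}+o(1).$$

When $\kappa_n\to1$, the two problems thus have the same maximin power, up to an arbitrarily small relative change in sample size.

**Proposition 1 (Sharpness).**

*(a) For any fixed $0<k\le K$, there is a model satisfying Assumptions 1 and 2, with $k_n=k$, $K_n=K$ and $b_n\to0$, in which the conclusion of Theorem 1(a) fails if $N/n\to t<\kappa_n$.*

*(b) For any $a\in(0,1/2)$, there is an additive mean model with components in a Hölder ball of order $a$ that satisfies all conditions of Theorem 1(a) except $J_n\to0$, and has the following property. The null and the alternative can be separated consistently from $n$ signs, but from $N=O(n)$ observations no test has worst-case power exceeding its size by more than $o(1)$.*

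Part (b) adapts a construction of Robins et al. (2009).

### 3.3 Examples

The next result verifies Assumption 2 for fixed smoothness classes.

**Proposition 2.** *Suppose Assumption 1 holds, $\mathcal X$ is a fixed finite union of disjoint compact cubes, and the covariate densities are uniformly bounded away from zero. Suppose every $\mathcal F_n$ lies in a fixed class of continuous functions whose supremum-norm entropy is $O(u^{-\nu})$ for some $\nu<1+\gamma$. Then Assumption 2 holds.*

#### 3.3.1 Conditional mean specification

For $\ell(\eta,D)=(\eta-Y)^2/2$ we have $\gamma=1$, $w_P=1$ and $\kappa_n=1$. When $b_n\to0$ and $f_P^*$ is bounded, Assumption 1 holds for all error distributions with conditional variance at most one and bounded conditional third moment. Assumption 3 holds if $\mathcal P$ includes the corresponding laws with $Y=-B$; take $S_n=-Y$.

Additive functions with Hölder smoothness $a$ have $\nu=1/a$. Proposition 2 therefore applies when $a>1/2$, for any fixed number of covariates. By Proposition 1(b), this threshold cannot be lowered.

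For effect modification with a binary treatment $T$ and covariates $Z\in[0,1]^d$, the null functions have the form $\mu_0(z)+t\mu_1(z_{S^c})$. Smoothness $a>d/2$ suffices. The propensity score must be bounded away from zero and one, but is otherwise arbitrary.

Generalised additive models with smooth links also have $\gamma=1$, so again $a>1/2$ suffices. For the logistic mean function $\mu$, a local version has $\kappa_n\to1$. Suppose $b_n\to0$ and all $f_P^*$ converge uniformly, at any rate, to a given $f_0$. Put $v=\mu'(f_0)$, and replace $\ell(\eta,D)$ by $\ell(\eta/\sqrt{v(X)},D)$ and $\mathcal F$ by $\sqrt v\,\mathcal F$. The hypothesis is unchanged, while the weight and the score variance both tend to one.

#### 3.3.2 Conditional quantile specification

For the $q$th quantile, take $\ell'(\eta,D)=(\mathbb 1_{\{Y\le\eta\}}-q)/\sqrt{q(1-q)}$. Assumption 1(b) and (c) hold with $\gamma=0$ if the conditional density of $Y$ is bounded, Lipschitz in $y$, and bounded below at $f_P^*(x)$. Part (d) holds when $b_n\to0$. The density need not be smooth in $x$, and $\kappa_n$ is determined by its range at $f_P^*(x)$. Proposition 2 covers additive quantile models of smoothness $a>1$.

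#### 3.3.3 A separation rate

Theorem 1(b) reduces the proof of a rate, for any of these losses, to a calculation with signs.

**Corollary 1.** *Suppose Assumptions 1(a)–(c) and 2 hold, $\mathcal X=[0,1]^d$, and the covariate densities are uniformly bounded above and away from zero. Let $\mathcal P_1$ consist of those $P\in\mathcal P$ for which $s_P$ lies in a fixed Hölder ball of order $\beta\in(0,1]$ and $\tau_P\ge\epsilon_n$. If $\epsilon_nn^{4\beta/(4\beta+d)}\to\infty$, then $s_P=0$ can be tested against $\mathcal P_1$ from $O(n)$ observations with uniformly vanishing error probabilities.*

This is the optimal rate for a completely specified null hypothesis (Ingster and Suslina, 2003). No relation between $\beta$ and $d$ is required.

## 4 Discussion

Under the conditions above, ignorance of the null function costs at most a factor $(1+\delta)\kappa_n$ in sample size against small departures, whatever test the oracle uses. Questions about optimal power can therefore be studied in an experiment with no model to fit.

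The results have three limitations. First, the matching test depends on $\mathcal P$ and is obtained from a minimax argument, so an efficient construction remains to be found. Second, Assumption 2 restricts the class of null functions, whereas the debiased score test can trade roughness of $f_P^*$ against accuracy of its debiasing regression. Third, we do not claim that the threshold $a>1$ for quantiles is sharp.

## A Proofs of results in Section 3

Write $f_P=f_P^*$, $r=r_n$ and $\kappa=\kappa_n$. Note that $J_n\to0$ implies $r\to0$; we take $n$ large. The constant $C$ may change from line to line. Constants and $o(1)$ terms are deterministic and do not depend on the priors or centres introduced below.

### A.1 Lemmas

A *prior* is a finitely supported law of $(H,P)$ on $\{-1,1\}\times\mathcal P$. It is *local*, with centre $f^0$, if $\|f_P-f^0\|_\infty\le r$ on its support. Every posterior of a local prior is local with the same centre.

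Fix a local prior. Given $(H,P)$, draw $D\sim P$ and then a sign $B$ with conditional mean $s_P(X)$, and set $O=(X,B)$. Let $\mathbb E$ and $\|\cdot\|$ denote expectation and the $L^2$ norm under this joint law. Functions on $\mathcal X$ are evaluated at $X$ unless indicated otherwise. Define
$$M=\mathbb EH,\qquad U=\mathbb E(H\mid D)-M,\qquad U_X=\mathbb E(H\mid X)-M,$$
$$R=\ell'(f^0,D),\qquad h=\mathbb E\{(H-M)B\mid X\},\qquad\tilde h=\mathbb E\{(H-M)R\mid X\}.$$
By Assumption 1, every $P$ in the support satisfies
$$|\mathbb E_P(R\mid X)|\le b_n+Cr,\quad\mathbb E_P(R^2\mid X)\le1+o(1),\quad\mathbb E_P(|R|^3\mid X)\le C.\tag{2}$$
Since $\tilde h=\mathbb E(UR\mid X)$, we have $\|\tilde h\|\le2\|U\|$. Also $\|U_X\|\le\|U\|$.

For $l\ge1$, let $\varepsilon_l=2^{-l}r$, and let $f_P^l$ be a nearest point to $f_P$ in a fixed smallest $\varepsilon_l$-net of $\mathcal F_n$. Put $f_P^0=f^0$ and $\xi_l=(f_P^{l-1},f_P^l)$. Then $\|f_P^l-f_P^{l-1}\|_\infty\le3\varepsilon_l$, and $(H,\xi_l)$ takes at most $2\mathcal N_n(\varepsilon_l)^2$ values. With $I$ denoting mutual information, set
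$$I_l=I(H,\xi_l;D)+I(H,\xi_l;O),\qquad\Delta=\sum_{l\ge1}\varepsilon_l^{(1+\gamma)/2}I_l^{1/2}.$$

Finally, let $(H',P')$ be an independent draw from the prior. Let $P''$ be drawn from the conditional law of $P$ given $H$, independently of $(P,D,B)$ given $H$.

**Lemma S1 (Decoupling).** *Let $T$ be $D$ or $O$. Suppose that*
$$\mathbb E_P[\{g(\eta,T)-g(\zeta,T)\}^2\mid X=x]\le C|\eta-\zeta|^{1+\gamma}$$
*for all $P$ in the support, all $x$, and $|\eta|,|\zeta|\le C_0+1$. Then, for any square-integrable $a=a(X)$,*
$$\big|\mathbb E[a\{g(f_P,T)-g(f_{P'},T)\}]\big|\le C\|a\|\Delta,$$
$$\big|\mathbb E[(H-M)a\{g(f_P,T)-g(f_{P''},T)\}]\big|\le C\|a\|\Delta.$$

*Proof.* Squared Hellinger distance is at most the Kullback–Leibler divergence. Hence, by the Cauchy–Schwarz inequality, any two probability measures satisfy
$$\Big|\int z\,d(\mu-\mu')\Big|^2\le2\,\mathrm{KL}(\mu\,\|\,\mu')\int z^2\,d(\mu+\mu').\tag{3}$$
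Let $z_l(\xi_l,T)=a\{g(f_P^l,T)-g(f_P^{l-1},T)\}$. Apply (3) to the joint law of $(\xi_l,T)$ and the product of its marginals. The divergence is $I(\xi_l;T)\le I_l$. Under either law, the second moment of $z_l$ is at most $C\varepsilon_l^{1+\gamma}\|a\|^2$, as is seen by conditioning on $P$, $P'$ and $X$.

Now sum over $l$. The terms involving $g(f^0,T)$ cancel. The remainder after level $l$ is at most $C\|a\|\varepsilon_l^{1/2}$, which tends to zero. This proves the first bound.

For the second, apply (3) to $(H-M)z_l$, comparing the law of $(H,\xi_l,T)$ with the law that makes $\xi_l$ and $T$ independent given $H$. The divergence is $I(\xi_l;T\mid H)\le I_l$, and the rest is unchanged. ∎

**Lemma S2 (Debiasing).** *For every local prior,*
$$\|h\|\le\sqrt\kappa\,\|\tilde h\|+C(\Delta+\sqrt r\,\|U\|).$$

*Proof.* We may assume $\|h\|>0$, so that $|M|<1$. Put $\bar w=\mathbb E\{w_P(X)\mid X\}$ and $a=h/\bar w$. Integrating $(K_n-\bar w)(\bar w-k_n)a^2\ge0$ gives
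$$(k_n+K_n)\mathbb E(ah)\ge\|h\|^2+k_nK_n\|a\|^2\ge2\sqrt{k_nK_n}\,\|a\|\|h\|.$$
Thus $\mathbb E(ah)\ge\kappa^{-1/2}\|a\|\|h\|$, which is a form of Kantorovich's inequality. It now suffices to prove
$$|\mathbb E\{a(\tilde h-h)\}|\le C\|a\|(\Delta+\sqrt r\,\|U\|).\tag{4}$$

*Step 1: separating $f_P$ from the observation.* Let $g(\eta,D)=R-\ell'(\eta,D)$. Since $B$ and $\ell'(f_P,D)$ have the same mean given $(H,P,X)$,
$$\mathbb E\{a(\tilde h-h)\}=\mathbb E\{(H-M)a\,g(f_P,D)\}.$$
By Lemma S1, replacing $f_P$ by $f_{P''}$ changes this by at most $C\|a\|\Delta$.

Let $g_\pm(D)$ be the average of $g(f_Q,D)$ when $Q$ is drawn from the conditional law of $P$ given $H=\pm1$. Then $\mathbb E\{g(f_{P''},D)\mid H,D\}=g_H(D)$. Any function of $H$ is affine, so
$$(H-M)g_H=A_0+(H-M)A_1,$$
where
$$A_0=\mathbb E\{(H'-M)g(f_{P'},D)\mid D\},\qquad A_1=\tfrac12(1-M)g_++\tfrac12(1+M)g_-.$$
The variable $A_1$ is a convex combination of variables $g(f_Q,D)$ with $\|f_Q-f^0\|_\infty\le r$. Hence $\mathbb E(A_1^2\mid X)\le Cr$, and
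$$|\mathbb E\{(H-M)aA_1\}|=|\mathbb E(UaA_1)|\le C\sqrt r\,\|U\|\|a\|.$$

*Step 2: the first-order term vanishes.* Since $H'-M$ has mean zero and is independent of $(P,D)$,
$$\mathbb E(aA_0)=-\mathbb E\{(H'-M)a\,\phi_P(f_{P'},X)\}.$$
By Assumption 1(c),
$$|\phi_P(f_{P'},X)-s_P-w_P(f_{P'}-f_P)|\le C(f_{P'}-f_P)^2.$$
Terms that do not involve $P'$ contribute zero. Let $c(x)=\mathbb E\{(H'-M)f_{P'}(x)\}$, which is a bounded element of $\mathcal F$. The remaining linear term is
$$\mathbb E(aw_Pc)=\mathbb E(hc)=\mathbb E\big[(H-M)\,\mathbb E_P\{s_P(X)c(X)\}\big]=0$$
by (1). Writing $\bar f(x)=\mathbb Ef_{P'}(x)$, we obtain
$$|\mathbb E(aA_0)|\le C\,\mathbb E\{|a|(f_P-\bar f)^2\}+C\,\mathbb E\{|a|(f_{P'}-\bar f)^2\}.\tag{5}$$

*Step 3: the second-order term.* Lemma S1, applied to $(\eta-\bar f)^2$, shows that the two expectations in (5) differ by at most $C\|a\|\Delta$. Between $\bar f$ and $f_P$, the derivative of $\phi_P$ is at least $k_n-2Cr\ge k_n/2$. Therefore
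$$\frac{k_n}2\,\mathbb E\{|a|(f_P-\bar f)^2\}\le\mathbb E\{|a|(f_P-\bar f)B\}-\mathbb E\{|a|(f_P-\bar f)\ell'(\bar f,D)\}.$$
Apply Lemma S1 to $(\eta-\bar f)B$ with $T=O$, and to $(\eta-\bar f)\ell'(\bar f,D)$ with $T=D$. Both expectations on the right vanish when $f_P$ is replaced by $f_{P'}$, so both are at most $C\|a\|\Delta$ in absolute value. Hence $|\mathbb E(aA_0)|\le C\|a\|\Delta$, which proves (4). ∎

For a convex function $\Psi$ on $[-1,1]$, define the gain from an observation $T$ by
$$G(T)=\mathbb E\,\Psi\{\mathbb E(H\mid T)\}-\Psi(M)\ge0.$$
We consider two cases, corresponding to the two parts of Theorem 1.

- Case (a): $b_n\to0$, $\Psi(m)=(m^2+\theta^2)^{1/2}$ for a fixed $\theta>0$, and $\lambda=\kappa$.
- Case (b): $b_n\le b<1$, $\Psi(m)=m^2$, and $\lambda=\kappa(1+b)/(1-b)$.

From here on, constants may depend on $\theta$, $b$ and $\delta$.

**Lemma S3 (Value of one observation).** *In either case, every local prior satisfies*
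$$G(O)\le\lambda G(D)+\rho,\qquad\rho:=C\Delta(\|U\|+\Delta)+o(1)\|U\|^2.$$

*Proof.* Lemma S2 and $\|\tilde h\|\le2\|U\|$ give
$$\|h\|^2\le\kappa\|\tilde h\|^2+C\Delta(\|U\|+\Delta)+o(1)\|U\|^2.\tag{6}$$

*Case (b).* Given $X$, the variable $\mathbb E(H\mid O)-M$ is the projection of $H-M$ onto the span of $1$ and $B$. Their Gram matrix has eigenvalues at least $1-b$, so
$$G(O)\le(\|U_X\|^2+\|h\|^2)/(1-b).$$
For $y=U_X+\tilde hR$, we have $\mathbb E(Uy)=\|U_X\|^2+\|\tilde h\|^2$. By (2), $\|y\|^2\le\{1+b+o(1)\}\mathbb E(Uy)$. The Cauchy–Schwarz inequality now gives
$$G(D)=\|U\|^2\ge(\|U_X\|^2+\|\tilde h\|^2)/\{1+b+o(1)\}.$$
Combining these bounds with (6) proves the claim.

*Case (a).* On $[-1,1]$, $\Psi''$ is bounded above and away from zero, and $\Psi'''$ is bounded. Put $M_X=M+U_X$, $\bar s=\mathbb E(s_P\mid X)$ and
$$h_1=\operatorname{Cov}(H,s_P\mid X)=h-U_X\bar s.$$
Then $|h_1|\le b_n$. By Bayes' formula,
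$$V:=\mathbb E(H\mid O)-M_X=\frac{h_1B}{1+\bar sB}.$$
In particular,
$$\mathbb E(V\mid X)=0,\qquad\|V\|_\infty=o(1),\qquad\mathbb E(V^2\mid X)\le\{1+o(1)\}h_1^2.\tag{7}$$
Taylor's theorem gives
$$\Psi(M_X+V)-\Psi(M_X)-\Psi'(M_X)V\le\tfrac12\Psi''(M)V^2+CV^2(|U_X|+|V|).$$
The last term is at most $o(1)(V^2+U_X^2)$. Taking expectations,
$$G(O)\le G(X)+\tfrac12\Psi''(M)\|h\|^2+o(1)(\|h\|^2+\|U\|^2).\tag{8}$$

An actual observation may move the posterior by a large amount, so for $G(D)$ we use a different inequality. If $m,m+v\in[-1,1]$ and $y\in\mathbb R$, then
$$\Psi(m+v)-\Psi(m)-\Psi'(m)v\ge\Psi''(m)(yv-y^2/2)-C|y|^3.\tag{9}$$
To see this, note that the left side is at least a positive constant times $v^2$. Thus (9) is immediate unless $|v|\le C|y|$. In that case it follows from Taylor's theorem and $v^2/2\ge yv-y^2/2$.

Apply (9) with $m=M_X$, $v=U-U_X$ and $y=\tilde h_1R$, where
$$\tilde h_1=\operatorname{Cov}(H,R\mid X)=\tilde h-U_X\mathbb E(R\mid X).$$
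By (2), $|\tilde h_1|\le b_n+Cr=o(1)$. Moreover,
$$\mathbb E(yv\mid X)=\tilde h_1^2,\quad\mathbb E(y^2\mid X)\le\{1+o(1)\}\tilde h_1^2,\quad\mathbb E(|y|^3\mid X)\le o(1)\tilde h_1^2.$$
Finally, $|\Psi''(M_X)-\Psi''(M)|\tilde h_1^2\le o(1)|U_X||\tilde h_1|$. Hence
$$G(D)\ge G(X)+\tfrac12\Psi''(M)\|\tilde h\|^2-o(1)\|U\|^2.\tag{10}$$
Since $G(X)\ge0$ and $\kappa\ge1$, the claim follows from (6), (8) and (10). ∎

**Lemma S4 (Interpolation).** *In either case, if $N'\ge(1+3\delta/4)\lambda n$, then uniformly over local priors,*
$$\mathbb E\,\Psi\{\mathbb E(H\mid O_1,\dots,O_n)\}\le\mathbb E\,\Psi\{\mathbb E(H\mid D_1,\dots,D_{N'})\}+o(1).$$

*Proof.* Given $(H,P)$, let $(O_i)$ and $(D_j)$ be independent i.i.d. sequences. Let $\Pi_{ij}$ be the posterior after the first $i$ and $j$ terms respectively. We attach subscripts $ij$ to quantities computed with $\Pi_{ij}$ as the prior.

The chain rule for mutual information gives, for each fixed $i$,
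$$\sum_j\mathbb E\,I_{ij}(H,\xi_l;D)\le\log\{2\mathcal N_n(\varepsilon_l)^2\}.$$
The same bound holds for $\sum_i\mathbb E\,I_{ij}(H,\xi_l;O)$ with $j$ fixed. Orthogonality of martingale increments gives $\sum_j\mathbb E\|U\|_{ij}^2\le1$.

Now take $i$ and $j$ to be independent Poisson variables with means $u$ and $t$, and write $\mathbb E_{u,t}$ for the resulting expectation. Put
$$u_0=(1+\delta/4)n,\qquad t_0=\lambda u_0+\delta n/4.$$
Each Poisson probability integrates to at most one over its mean. With integrals taken over $(u,t)\in[0,t_0]^2$, it follows that
$$\iint\mathbb E_{u,t}I_l\le2t_0\log\{2\mathcal N_n(\varepsilon_l)^2\},\qquad\iint\mathbb E_{u,t}\|U\|^2\le t_0.$$
By Minkowski's inequality and comparison of the sum with an integral,
$$\Big(\iint\mathbb E_{u,t}\Delta^2\Big)^{1/2}\le\sqrt{2t_0}\sum_{l\ge1}\varepsilon_l^{(1+\gamma)/2}\sqrt{\log\{2\mathcal N_n(\varepsilon_l)^2\}}\le C\sqrt n\,J_n.$$
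The Cauchy–Schwarz inequality then yields
$$\iint\mathbb E_{u,t}\,\rho=o(n).\tag{11}$$

Let $W(u,t)=\mathbb E_{u,t}\Psi(M)$. Differentiating the Poisson series gives $\partial_uW=\mathbb E_{u,t}G(O)$ and $\partial_tW=\mathbb E_{u,t}G(D)$. Both are nonnegative, and Lemma S3 gives $\partial_uW-\lambda\partial_tW\le\mathbb E_{u,t}\rho$.

For $z\in[0,\delta n/4]$, integrate this inequality along the line $t=z+\lambda(u_0-u)$:
$$W(u_0,0)-W(0,t_0)\le W(u_0,z)-W(0,z+\lambda u_0)\le\int_0^{u_0}\mathbb E_{u,\,z+\lambda(u_0-u)}\,\rho\;du.$$
Averaging over $z$ and using (11) shows that $W(u_0,0)\le W(0,t_0)+o(1)$.

With probability tending to one, a Poisson variable with mean $u_0$ is at least $n$. Likewise, one with mean $t_0$ is at most $N'$, because $N'\ge t_0+\delta n/4$. Since $\Psi$ is bounded and $\mathbb E\Psi(M_{ij})$ is nondecreasing in each index, the lemma follows. ∎

### A.2 Proofs

#### A.2.1 Proof of Theorem 1

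For a prior and data $T$, let
$$\operatorname{err}(T)=\tfrac12\{1-\mathbb E|\mathbb E(H\mid T)|\}$$
be the smallest probability of misclassifying $H$. Put $c_*=1$ in case (a) and $c_*=2$ in case (b). We claim that, uniformly over all priors,
$$\operatorname{err}(D_1,\dots,D_N)\le c_*\operatorname{err}(O_1,\dots,O_n)+o(1).\tag{12}$$

For local priors, this follows from Lemma S4, with $N'=\lceil(1+3\delta/4)\lambda n\rceil$ in place of $N$. In case (a), use $|m|\le\Psi(m)\le|m|+\theta$ and let $\theta\to0$ after $n\to\infty$. In case (b), use $1-|m|\le1-m^2\le2(1-|m|)$.

For a general prior, compute $\hat f$ from a pilot sample of size $o(n)$, which leaves at least $N'$ observations. Let $A=\{\|\hat f-f_P\|_\infty\le r\}$, so that $\mathbb P(A^c)=o(1)$. Given the pilot sample and $A$, the law of $(H,P)$ is a local prior with centre $\hat f$. Apply the Bayes classifier for that prior to the remaining observations.

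The error of this classifier is at most $\mathbb P(A^c)+o(1)$ plus $c_*$ times the expectation, on $A$, of the conditional Bayes error from $n$ independent oracle observations. That expectation is at most $\operatorname{err}(O_1,\dots,O_n)$, since the unconditional Bayes classifier is always available. This proves (12).

By domination, the tests based on $D_1,\dots,D_N$ form a convex, weak-* compact set on which each map $\psi\mapsto\mathbb E_P\psi$ is continuous. For a finite $\mathcal P'\subset\mathcal P$, the minimax theorem gives
$$\min_\psi\max_{P\in\mathcal P'}|\mathbb E_P\psi^\circ-\mathbb E_P\psi|=\max_{\text{priors on }\{-1,1\}\times\mathcal P'}\ \min_\psi\ \mathbb E\{H(\psi^\circ-\psi)\}.$$
Regarded as a classifier, $\psi$ has error $\mathbb P(H=1)-\mathbb E(H\psi)$. The inner minimum is therefore at most $\operatorname{err}(D_1,\dots,D_N)-\operatorname{err}(O_1,\dots,O_n)$. In case (a), (12) bounds this by an $o(1)$ term that depends on neither $\mathcal P'$ nor $\psi^\circ$. By compactness, a single test satisfies the bound for all $P\in\mathcal P$. This proves (a).

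For (b), use priors with $H=-1$ on $\mathcal P_0$ and $H=1$ on $\mathcal P_1$. On each finite subset, the minimax error probability equals the largest Bayes error. By (12), this is at most $2\alpha_n+o(1)$. Compactness again completes the proof. ∎

#### A.2.2 Proof of Theorem 2

Apply Theorem 1(a) to a nearly maximin sign test. The resulting test has size at most $\alpha+e_n$, where $e_n\to0$. Multiplying it by $\alpha/(\alpha+e_n)$ gives level $\alpha$ and changes its power by $o(1)$. This proves the first inequality.

For the second, we exchange the roles of the experiments. An observation $\tilde D\sim\tilde P$ takes the place of $O$, and $(X,B)$ takes the place of $D$, with $R=B$. Then (2) holds for every prior and $\tilde h=h$, so Lemmas S1 and S2 are not needed. Bayes' formula gives
$$\mathbb E(H\mid\tilde D)-M_X=\frac{h_1S_n}{1+\bar sS_n},$$
which satisfies (7) by Assumption 3. Thus (8) and (10) hold, and so does Lemma S3 with $\lambda=1$ and $\Delta=0$.

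Lemma S4 and the duality argument now apply unchanged. For any test $\psi$ based on $n$ observations, they give a test based on $\lceil(1+\delta)n\rceil$ signs whose power at $P$ is $\mathbb E_{\tilde P}\psi+o(1)$, uniformly in $P$. The map $P\mapsto\tilde P$ sends $\mathcal P_0$ into $\mathcal P_0$ and $\mathcal P_1$ into $\mathcal P_1$. Correcting the level as before proves the second inequality. ∎

#### A.2.3 Proof of Proposition 1

(a) Let $X$ take two values, with probabilities $K/(k+K)$ and $k/(k+K)$. Let $w$ equal $k$ and $K$ there, respectively. Then $\mathbb Ew^2/(\mathbb Ew)^2=\kappa$. Take $\mathcal F$ to be the constants and $\ell(\eta,D)=w(X)\eta^2/2-\eta Y$. If
$$Y\mid X\sim N\{cw(X)-s(X),1\},\qquad\mathbb Es(X)=0,$$
then $f_P^*=c$ and $s_P=s$.

Under the null, take $c=0$ and $s=0$. Under the alternative, take $\mathbb Es^2=1/n$ and choose $c$ to minimise $\mathbb E(cw-s)^2$. Since $1$ and $s$ form an orthogonal basis, the minimum is $1/(\kappa n)$. Assumptions 1 and 2 hold for this pair, with $\hat f=0$.

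If $N/n\to t$, the level-$\alpha$ Neyman–Pearson test has limiting power $\Phi(\sqrt{t/\kappa}-z_{1-\alpha})$. In the sign experiment, the test based on $\sum_is(X_i)B_i$ has limiting power $\Phi(1-z_{1-\alpha})$. The latter is larger when $t<\kappa$.

(b) Let $X=(Z,T)\in[0,1]\times\{-1,1\}$ and $Y\in\{-1,1\}$, with squared error loss and $\mathcal F$ the additive functions. Since $a<1/2$, we can choose $\omega$ with $2/(1+2a)<\omega<1/(2a)$. Divide $[0,1]$ into an even number $m\asymp n^\omega$ of equal cells, and put $\epsilon=m^{-a}$.

Given signs $\sigma_1,\dots,\sigma_m$, let $g(z)=\sigma_j\sin(\pi mz)$ on the $j$th cell. Let $\chi(z)=\operatorname{sgn}(z-1/2)$. Relative to the uniform law, define null and alternative densities
$$p_0=(1+t\chi g/2)(1+\epsilon yg),\qquad p_1=p_0-\epsilon yg.$$
Under $p_0$, we have $s_P=0$ and $f_P^*=\epsilon g$, which lies in a fixed Hölder ball of order $a$.

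Under $p_1$, the product of $\mathbb E(Y\mid X)$ and the covariate density is $\epsilon t\chi g^2/2$. This integrates to zero against every bounded additive function, so $f_P^*=0$. Assumption 1 holds, $b_n=O(\epsilon)$, and $\hat f=0$ is uniformly consistent.

The mean of $BT\chi(Z)$ is zero under $p_0$ and $-\epsilon/4$ under $p_1$. Since $n\epsilon^2\to\infty$, the sign experiment separates the hypotheses consistently.

Now give $\sigma$ the uniform prior under both hypotheses. The cell memberships have the same law under the two mixtures, and given these, the cells are independent. In a cell with one observation the mixtures agree, since $p_0-p_1$ is odd in $\sigma_j$. In a cell with $j\ge2$ observations, their squared Hellinger distance is at most $Cj\epsilon^2$, by convexity and subadditivity.

The expected number of observations that share a cell is at most $N^2/m$. The squared Hellinger distance between the full mixtures is therefore at most $CN^2m^{-1-2a}$, which tends to zero for $N=O(n)$. ∎

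#### A.2.4 Proof of Proposition 2

Let $\hat f$ minimise the empirical risk over $\mathcal F_n$, to within $1/n$, using $\lceil\sqrt n\rceil$ observations. On $[-C_0,C_0]$, the loss is Lipschitz with constant $\max_\pm|\ell'(\pm C_0,D)|$, which has a uniformly bounded second moment. A finite net and Chebyshev's inequality therefore give a uniform law of large numbers for loss differences. The excess risk of $\hat f$ thus tends to zero in probability, uniformly in $P$.

By (1), the excess risk of $f\in\mathcal F_n$ equals
$$\mathbb E_P\int_{f_P(X)}^{f(X)}\{\phi_P(\eta,X)-\phi_P(f_P(X),X)\}\,d\eta.$$
By monotonicity of $\phi_P$, boundedness of $f$ and Assumption 1(c), this is at least a positive constant times $\mathbb E_P(f-f_P)^2$. Since the covariate densities are bounded below, $\hat f$ is uniformly consistent in the Lebesgue $L^2$ norm.

On a compact set of continuous functions, the $L^2$ and supremum metrics are uniformly equivalent. The first part of Assumption 2 therefore holds for some $r_n\to0$. Finally,
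$$J_n\le C\int_0^{r_n}u^{(\gamma-1-\nu)/2}\,du\to0,$$
because $\nu<1+\gamma$. ∎

#### A.2.5 Proof of Corollary 1

Rescale the loss so that Assumption 1(d) holds and $b_n\le1/2$. Divide $[0,1]^d$ into $m\asymp n^{2d/(4\beta+d)}$ equal cubes $A_j$. Put $\mu_j=\mathbb E_P(s_P\mathbb 1_{A_j})$ and $L=\sum_j\mu_j^2$. In the sign experiment, consider
$$T_n=\sum_{i\ne i'}B_iB_{i'}\,\mathbb 1\{X_i\text{ and }X_{i'}\text{ lie in the same cube}\}.$$
Its mean is $n(n-1)L$. By Hoeffding's decomposition, its variance is at most $C(n^3L+n^2)/m$. Under the null, $L=0$.

Under $\mathcal P_1$, approximating $s_P$ by its conditional means on the cubes gives
$$\sum_j\mu_j^2/P_X(A_j)\ge\tau_P-Cm^{-2\beta/d}\ge\epsilon_n/2.$$
Hence $L\ge\epsilon_n/(Cm)$, and $n\sqrt m\,L\to\infty$ uniformly on $\mathcal P_1$.

Reject when $T_n>c_nn/\sqrt m$, where $c_n\to\infty$ sufficiently slowly. By Chebyshev's inequality, both error probabilities vanish uniformly. Theorem 1(b) transfers this conclusion to $O(n)$ actual observations. ∎
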